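# Convergence Without Optimality: Magnitude and Angle Dynamics in Infinitely Wide ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The mean-field theory of two-layer networks rests on a conditional theorem: if gradient flow converges, its limit is a global minimizer. The theorem carries a Morse–Sard hypothesis that is usually regarded as technical. We decide whether it can be dropped for ReLU networks trained with weight decay on Gaussian inputs in $\mathbb R^d$. It can if $d\le4$, or if the target has $(d-4)/2$ Sobolev derivatives. It cannot in any dimension $d\ge5$. There we construct a square-integrable target for which the infinite-width flow, started isotropically at any small scale, converges in Wasserstein distance to a suboptimal network. Finite networks with symmetric random initialization converge to the same predictor with probability tending to one as the width grows.

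## 1 Introduction

Gradient flow is well understood when the target is one ReLU neuron (Yehudai and Shamir 2020; Xu and Du 2023). Lee, Sim, and Ye (2022) split the flow of a single neuron into a magnitude and an angle, and bounded both. They were motivated in part by asking whether training can oscillate or spiral. With several target neurons there are spurious local minima (Safran and Shamir 2018), and these can persist at every width (Zimmermann et al. 2026).

The standard explanation for why wide networks avoid such minima is due to Chizat and Bach (2018). An infinitely wide network has a neuron in every direction. If the flow approached a suboptimal limit, some neurons would be confined to a region where their magnitudes grow exponentially, which is impossible. The region is bounded by a regular level set of the limiting potential, so the argument assumes a Morse–Sard property. Wojtowytsch (2020) extended the theorem for ReLU networks. He verified the property in dimension two, gave evidence that it can fail in dimension at least eight, and left it as a hypothesis. Petit, Poon, and Peyré (2026) also assume regular values. Other guarantees slow down the angles (Chizat 2022) or are local (Chizat et al. 2026). To our knowledge, it has remained open whether the conclusion itself can fail.

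We show that it can, and that oscillation is the cause. The results are as follows.

- Convergence implies optimality when $d\le4$, and for targets in $H^{(d-4)/2}$ when $d\ge5$ (Theorem 3.1).
- For every $d\ge5$, the flow can converge to a suboptimal limit from isotropic initialization (Theorem 3.2). This is the main result. The dimension threshold is therefore sharp, and for $d=5$ so is the smoothness threshold.
- On the same target, the failure probability of a finite network tends to one exponentially fast in the width (Theorem 4.1).

The construction uses several known ideas. Whitney (1935) built a function that increases along an arc of critical points. Such functions are known to allow recurrence in perturbed gradient systems (Hurley 1995; Benaïm 1999). Flat winding valleys are the usual source of gradient trajectories of infinite length (Absil, Mahony, and Andrews 2005). The stability of a cluster of neurons is governed by the splitting Hessian (Safran, Yehudai, and Shamir 2021). Our task is to make the network generate the perturbation itself, and to make it remove every neuron from the region of growth.

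## 2 Preliminaries

**Notation.** We write $\sigma(r)=\max\{r,0\}$ and $S$ for the unit sphere of $\mathbb R^d$. Gradients, Hessians and Sobolev spaces $H^s$ of functions of a direction are taken on $S$. The positive constants $c,C$ may change from line to line.

**Data distribution.** Inputs follow $\mathcal N(0,I_d)$ with $d\ge2$. The networks are positively homogeneous, so we take $f^*(x)=|x|\,g(x/|x|)$ with $g\in L^2(S)$. We call $g$ *admissible* if $u\mapsto\mathbb E[f^*(x)\sigma(u\cdot x)]$ has a Lipschitz gradient on $S$. This makes the flow well posed. We use two classical facts (Cho and Saul 2009; Groemer 1996, Chapter 3).

**Lemma 2.1.**

(a) For $u,v\in S$ we have $\mathbb E|u\cdot x||v\cdot x|=k(u\cdot v)$, where
$$k(r)=\tfrac2\pi\big(r\arcsin r+\sqrt{1-r^2}\big).$$
The function $k$ is a power series in $r^2$ with positive coefficients, and $k'(r)=\frac2\pi\arcsin r$. The kernel $k(u\cdot v)$ is smooth for $u\ne\pm v$ and has Lipschitz second derivatives everywhere.

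(b) The cosine transform $g\mapsto\mathbb E[f^*(x)|u\cdot x|]$ annihilates odd functions. Its multiplier on spherical harmonics of even degree $l$ is nonzero and of order $l^{-(d+2)/2}$. Hence it maps the even part of $H^s$ isomorphically onto the even part of $H^{s+(d+2)/2}$.

**Training detail.** A network is a probability measure $\mu$ on pairs $(a,w)$, with predictor $f_\mu(x)=\int a\,\sigma(w\cdot x)\,d\mu$. For $\lambda>0$ let
$$F(\mu)=\tfrac12\mathbb E(f_\mu-f^*)^2+\tfrac\lambda2\int(a^2+|w|^2)\,d\mu,\qquad V_\mu(u)=\mathbb E[(f_\mu-f^*)\sigma(u\cdot x)].$$
At initialization $w$ is uniform on the sphere of radius $\alpha$, and $a=\pm\alpha$ with an independent fair sign.

**Gradient method.** Both layers follow the mean-field gradient flow of $F$. The balance $|a|=|w|$ is preserved (Du, Hu, and Lee 2018). A neuron is therefore described by its sign $\varsigma$, its *mass* $m=|w|^2$ and its direction $u=w/|w|$, and
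$$\dot m=-2m\big(\varsigma V_{\mu_t}(u)+\lambda\big),\qquad \dot u=-\varsigma\nabla V_{\mu_t}(u).\tag{1}$$
For admissible $g$ the field is Lipschitz, so Picard iteration gives a unique solution. It is global because $F$ decreases.

The functional $F$ is convex in $\mu$. Hence a balanced stationary $\mu$ is a global minimizer if and only if $|V_\mu|\le\lambda$ on $S$.

## 3 Dynamics of gradient flow

### 3.1 Warm up: low dimension or smooth targets

**Theorem 3.1 (Convergence implies optimality).** Let $g$ be admissible. If $d\ge5$, assume also that $g\in H^{(d-4)/2}$. If $\mu_t$ converges in the Wasserstein distance $W_2$, then its limit minimizes $F$.

*Proof.* Let $\mu$ be the limit and $V=V_\mu$. Then $V_{\mu_t}\to V$ in $C^1$. The dissipation
$$\int m\big(2(\varsigma V_{\mu_t}+\lambda)^2+|\nabla V_{\mu_t}|^2\big)\,d\mu_t$$
converges and is integrable in time, so $\mu$ is stationary. Thus $|V|=\lambda$ and $\nabla V=0$ on the closed set $\Sigma$ of directions supporting its mass.

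We claim that the critical values of $V$ form a null set. We have $V(u)-V(-u)=b\cdot u$ for some vector $b$. So the critical values attained on $\Sigma\cup-\Sigma$ are among $\pm\lambda$ and $\pm\lambda\pm|b|$. Off this set, Lemma 2.1 shows that $V$ is locally in $H^{d-1}$. A $C^1$ function in $W^{n,1}_{\rm loc}(\mathbb R^n)$ has a null set of critical values (Bourgain, Korobkov, and Kristensen 2015). The claim follows with $n=d-1$.

The rest is the argument of Chizat and Bach. Suppose $\min(\varsigma V+\lambda)<0$ for some sign. Choose a regular value $-c$ between this minimum and $0$. At late times, neurons of that sign cannot leave $\{\varsigma V+\lambda\le-c\}$. Their directions evolve by homeomorphisms of $S$, so this set carries positive mass. By (1) that mass grows exponentially, which contradicts convergence. ∎

### 3.2 Suboptimal limits in dimension five and above

**Theorem 3.2 (Convergence without optimality).** Let $d\ge5$, $\lambda>0$ and $0\le s<\frac12$. There are an even admissible $g\in H^s$ and $\alpha_0>0$ such that, for every $0<\alpha\le\alpha_0$, the flow converges in $W_2$ to a measure that does not minimize $F$. The limiting predictor and the limiting value of $F$ do not depend on $\alpha$.

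Along a positive neuron, $\frac d{dt}V_{\mu_t}(u)=-|\nabla V_{\mu_t}|^2+\partial_tV_{\mu_t}$. Convergence does not make the last term integrable. In our example almost all the mass gathers in three clusters, which converge while oscillating forever. The region of growth drains into a valley along a Whitney arc. The oscillations push neurons up this valley before they can become large.

We first reduce the problem and state four propositions, which are proved in the Appendix.

**Reduction.** For even $g$ the flow remains symmetric under $w\mapsto-w$. We therefore regard directions as points of $\mathcal M=S/\{\pm1\}$. Put
$$T(u)=2\mathbb E[f^*|u\cdot x|]-4\lambda,\qquad U_t(v)=4V_{\mu_t}(v)+4\lambda=\int\varsigma m\,k(u\cdot v)\,d\mu_t-T(v).$$
After rescaling time by a factor of four, (1) becomes
$$\begin{aligned}\dot u&=-\nabla U_t,&\dot m&=-2mU_t&&(\varsigma=+1),\\ \dot u&=\nabla U_t,&\dot m&=2m(U_t-8\lambda)&&(\varsigma=-1).\end{aligned}\tag{2}$$
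By Lemma 2.1(b), we may prescribe any $T\in C^{1,1}\cap H^{s+(d+2)/2}(\mathcal M)$.

The scaling $(g,\lambda,\alpha^2,t)\mapsto(cg,c\lambda,c\alpha^2,t/c)$ lets us choose $\lambda$ after $T$. Our $T$ will satisfy $T\le3$, and we take $8\lambda\ge8+\sup|T|$ and $\alpha\le1$. Since $2/\pi\le k\le1$, (2) keeps the total positive mass below $7$. Every negative mass then decays at least as fast as $e^{-2t}$.

**Three clusters.** For $X=(m_i,u_i)_{i=1}^3$ define
$$U_X(v)=\sum_im_ik(u_i\cdot v)-T(v),\qquad L(X)=\tfrac12\sum_{i,j}m_im_jk(u_i\cdot u_j)-\sum_im_iT(u_i).$$
For three positive neurons, (2) is the gradient flow of $L$ in the metric $\sum_i\big(dm_i^2/(2m_i)+m_i|du_i|^2\big)$.

Let $\Pi$ be the great circle in $\operatorname{span}(e_1,e_2)$. Let $v_i\in\Pi$ have polar angle $i\pi/3$, and let $p\in\Pi$ have polar angle $\pi/6$. Put
$$X^\circ=(1,v_i)_{i=1}^3,\qquad T_0(u)=\sum_ik(u\cdot v_i),\qquad T^*=T_0(v_i).$$
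Expanding $k$ writes $T_0$ as a cosine series in six times the polar angle. The coefficients are nonnegative and increase with the length of the projection onto $\operatorname{span}(e_1,e_2)$, and the first harmonic is present. So the $v_i$ are the only maximizers of $T_0$, and they are nondegenerate.

Near $v_i$ we use the chart $u\propto v_i+z+y$. Here $z\in\operatorname{span}(e_3,e_4,e_5)$, and $y$ is orthogonal to this space and to $v_i$. For large $M$ put $J_2=-1+\frac1{2000}$ and $J_3=M$. Choose $J_1$ so that
$$\big(k'(v_i\cdot v_j)\big)_{ij}+\operatorname{diag}(J_1,J_2,J_3)\tag{3}$$
is singular. Since $k'(1/2)=1/3$, we get $J_1=\frac{2000}9-1+O(1/M)>200$. The matrix is positive semidefinite of rank two.

The first proposition supplies the valley. Tangent vectors near $p$ are compared in a fixed chart.

**Proposition 3.3 (A valley that arbitrarily small forces can empty).** There is $\omega=\omega(d)\in(0,\frac1{10})$ with the following property. Given a neighborhood of $p$, for all large $M$ there are a function $Y\in C^2\cap H^{s+(d+2)/2}$, compact sets $P_0\supset P_1\supset\cdots$ in that neighborhood, a compact set $P^+\subset P_0$, and numbers $\beta_n\downarrow0$ such that:

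(a) Near $v_i$ we have $Y=\frac12J_i|z|^2+\frac12M|y|^2$ for small $z$ and $|y|\le c$, with $c$ independent of $M$. Away from the $v_i$ we have $T_0-Y<T^*$.

(b) $Y$ takes a negative value on $P_0$ and is positive on $P^+$. Outside the interior of $P_0$, its only critical points with $Y\le0$ are the $v_i$. It has no critical point in the closure of $P_0\setminus P_n$.

(c) Let $n$ be large, and consider $\dot u=-\nabla Y-\nabla\Psi_t$ with $|\nabla\Psi_t|\le\beta_n/4$ on $P_0$. Then $P_0$, $P_n$ and $P^+$ are forward invariant.

(d) There are $c_n>0$ and a continuous path $\Gamma_n:[0,1]\to\operatorname{span}(e_3,e_4)$ with $|\Gamma_n|=\beta_n/10$ such that the following holds. Suppose $\vartheta(t)$ goes from $0$ to $1$ with $|\dot\vartheta|\le c_n$, and $|\nabla\Psi_t-\frac23\Gamma_n(\vartheta(t))|\le\omega\beta_n$ on $P_0$. Then every solution that starts in $P_n$ ends in $P^+$.

To generate these forces, the clusters must move at almost no cost in loss. At each state used below, one cluster is unstable to splitting. We make clusters 1 and 2 take turns being strongly stable.

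**Proposition 3.4 (A flat family of local minima).** For suitable $M$ and $n_0$, and all small $\delta\ge0$ and $|\kappa|$, there is a potential $T^{\delta,\kappa}\in C^{1,1}\cap H^{s+(d+2)/2}$ with the following properties. The function $L$ has a Lipschitz family of local minima $X(x)$ of equal value, indexed by the small $z$-coordinate $x$ of $u_1$. Put $x_\infty=-\delta e_5$ and $X_\infty=X(x_\infty)$.

(a) On $P_0$ we have $U_{X(x)}=Y+\Psi_x$, where $\Psi_{x_\infty}=0$ and
$$|\nabla\Psi_x-\tfrac23(x-x_\infty)|\le\omega|x-x_\infty|.$$
There are fixed balls $D_1\ni v_1$ and $D_3\ni v_3$ on whose boundaries $-\nabla U_{X(x)}$ points strictly inward.

(b) For $n\ge n_0$ there is $0<\rho_n\le\beta_n/10$ such that the states
$$A_n=X(x_\infty-\rho_ne_3),\qquad B_n=X(x_\infty+\rho_ne_3)$$
satisfy the following.

- At both states, $U_X$ has no critical point in the closure of $P_0\setminus P_n$. Outside $P_0\cup D_1\cup D_3$, each critical point other than $u_2$ has $U_X>0$. Also $U_X$ is $C^2$ near each $u_i$, with $\operatorname{Hess}U_X(u_i)\succeq-2I$, and $u_2$ is nondegenerate.
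- At $A_n$, for $i=1,3$, we have $\operatorname{Hess}U_X(u_i)\succeq100I$, and $|\nabla U_X|\ge c\operatorname{dist}(\cdot,u_i)$ on $D_i$ with $c$ independent of $n$.
- At $B_n$, we have $\operatorname{Hess}U_X(u_2)\succeq100I$.

For each $n$ these properties hold uniformly in $\delta$ and $\kappa$.

Next we tilt this family so that the clusters follow a prescribed schedule.

**Proposition 3.5 (Steering the clusters).** Let $\iota_n\downarrow0$ be any sufficiently small positive sequence. There is $\delta>0$ such that, for every small $\varepsilon_0>0$, there are $\kappa$, $c_0>0$ and a potential $T$ with the following properties.

(a) The difference $T-T^{\delta,\kappa}$ is smooth, supported in $D_1$, and $O(\varepsilon_0^{0.66})$ in $C^2$. Its gradient vanishes at $u_1(A_n)$ for every $n$. The maximum of $T$ equals $T^*$ and is attained at exactly three points $v_i'=v_i+O(\varepsilon_0^{0.66})$.

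(b) Suppose a curve $X_t$ satisfies
$$|X_0-X^\circ|\le\varepsilon_0^{0.65},\qquad|\dot X_t+\operatorname{grad}L(X_t)|\le c_0(1+t)^{-2}.$$
For as long as this holds, time is divided into *rounds*. Each round has a *stage* $n\ge n_0$. The stage increases by at most one per round and tends to infinity. Throughout a round of stage $n$, $X_t$ is within $\iota_n$ of $\{X(x):|x-x_\infty|\le\beta_n/10\}$. The round contains, in order:

- a *pause* within $\iota_n$ of $A_n$;
- a pause within $\iota_n$ of $B_n$;
- a *sweep* within $\iota_n$ of $X(x_\infty+\Gamma_n(\vartheta(t)))$, where $\vartheta$ goes from $0$ to $1$ with $|\dot\vartheta|\le\iota_n$.

(c) Each pause lasts at least $1/\iota_{n+1}$. Pauses in the same or adjacent rounds differ in length by a factor of at most two. The remainder of a round takes at most $\iota_n$ times the length of either pause. Let $\Delta(t)$ be the largest length of a round up to time $t$, and $n(t)$ the current stage. Uniformly over such curves,
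$$\Delta(t)=o(\iota_{n(t)}t),\qquad\iota_{n(t)}\ge t^{-1/4}\quad\text{for large }t.\tag{4}$$

We now attach three clusters to the actual flow. Let $u_i(t)$ solve $\dot u=-\nabla U_t$ starting from $v_i'$. Let $m_i(t)=\int_{\varsigma=1}\chi_i(u)\,m\,d\mu_t$, where the smooth cutoffs $\chi_i$ have disjoint supports and equal one near $v_i$. Put $X_t=(m_i(t),u_i(t))_i$ and
$$e(t)=\int_{\varsigma=1}m\min_i\operatorname{dist}(u,u_i(t))\,d\mu_t+\int_{\varsigma=-1}m\,d\mu_t .$$
For Lipschitz $\phi$, the function $\phi-\sum_i\phi(u_i)\chi_i$ vanishes at each $u_i$. Hence $\int\varsigma m\phi\,d\mu_t=\sum_im_i\phi(u_i)+O(e)$. Applying this to the kernel, to its first two derivatives, and to the expression for $\dot m_i$ gives
$$\|U_t-U_{X_t}\|_{C^2}\le Ce(t),\qquad\dot X_t=-\operatorname{grad}L(X_t)+O(e(t)).\tag{5}$$

**Proposition 3.6 (Formation of the clusters).** Fix a small $\varepsilon_0$. For small $\alpha$ there is a time $t_1$ with $|X_{t_1}-X^\circ|\le\varepsilon_0^{0.65}$, and $e(t_1)\to0$ as $\alpha\to0$.

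*Proof of Theorem 3.2.*

**Choice of constants.** Let $X\in\{A_n,B_n\}$. Choose $\gamma_n\in(0,1)$ so that $2\gamma_n$ is less than $\min_{P^+}Y$ and less than the positive critical values in Proposition 3.4(b). Choose $\epsilon_n$ so that, within distance $3\epsilon_n$ of the $u_i$, the Hessian bounds there hold with $90$ and $-3$. We also require $|U_X|\le\gamma_n/100$ on this ball about $u_2$.

By compactness, $|\nabla U_X|$ is bounded below outside the union $\mathcal G$ of the following sets:

- $P_n$ and the $\epsilon_n$-ball about $u_2$;
- the points outside $P_0\cup D_1\cup D_3$ where $U_X\ge\frac32\gamma_n$;
- the $\epsilon_n$-balls about $u_1,u_3$ if $X=A_n$, or all of $D_1\cup D_3$ if $X=B_n$.

The perturbation in Proposition 3.5(a) preserves this lower bound up to a factor of two. Indeed, it is supported in $D_1$ and its gradient is $O(\varepsilon_0^{0.66})\operatorname{dist}(\cdot,u_1(A_n))$.

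Along a positive neuron,
$$\tfrac d{dt}U_X(u)\le-\tfrac12|\nabla U_X(u)|^2+\tfrac12\|\nabla U_t-\nabla U_X\|_\infty^2 .$$
We integrate this over a pause and choose $\iota_n\le\min\{\gamma_n/5,\epsilon_n,c_n\}$ small. Provided $e(t)\le\iota_n$, we obtain the following.

1. Every positive neuron spends all but a fraction $\gamma_n/(100(1+\sup|U_t|))$ of each pause in $\mathcal G$.
2. During pauses, the Hessian bounds hold for $U_t$ with $80$ and $-4$.
3. Proposition 3.3(c) applies throughout each round, and Proposition 3.3(d) applies during its sweep. The balls $D_1,D_3$ are forward invariant.

Fix $T$ from Proposition 3.5 with $\varepsilon_0$ small, and shift time so that $t_1=0$. Assume $e(t)\le c_1(1+t)^{-2}$ on some interval $[0,t')$. We take $c_1$ so small that Proposition 3.5 applies, by (5), and that $e(t)\le\iota_{n(t)}$. We will improve this bound. The constants below do not depend on $\alpha$ or $t'$.

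**Captured neurons.** Say that a positive neuron is *captured* if it visits the $\epsilon_n$-ball about $u_i$ during the first half of a pause at which $\operatorname{Hess}U_X(u_i)\succeq100I$. Let $\ell$ be the length of that pause.

The neuron and $u_i(t)$ follow the same vector field. Their distance therefore shrinks by $e^{-40\ell}$ during the rest of the pause. Before the next pause of the same type, it grows by at most $e^{8\ell}$ in the other pause and $e^{C\iota_n\ell}\le e^{\ell}$ in the remaining time. So the neuron is captured again in every later round. After capture at time $t''$, the distance is at most $e^{-(t-t'')+C\Delta(t)}$, and its time integral is at most $C\Delta(t'')$.

By (2) and (5), the logarithmic derivative of $m/m_i$ is $O(\operatorname{dist}(u,u_i)+e)$. Hence the mass changes by a factor of at most $e^{C\Delta(t'')}$ after capture.

**Other neurons.** Call a round *free* for a neuron if the neuron avoids $P_0\cup D_1\cup D_3$ and is not captured. By item 1, it then has $U_t\ge\gamma_n$ for almost all of the first half of the pause at $B_n$. It also has $U_t\ge-\gamma_n/50$ for almost all of both pauses. The exceptional times in item 1 and the remainder of the round contribute little. Altogether, $\int U_t\,dt$ over the round is at least $\gamma_n/10$ times its length. So the mass decays at an average rate of at least $\iota_n$.

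Consider the first round that is not free. If the neuron enters $D_1\cup D_3$, item 1 shows that it is captured in the next round. If it enters $P_0$, it reaches $P_n$ during the first pause of the next round, where $n$ is that round's stage. The sweep then carries it into $P^+$. It stays there, and its mass decays at a fixed rate.

**Closing the estimate.** Thus each positive neuron has some free rounds, then at most two further rounds, and then is captured or lies in $P^+$. It follows that
$$m(t)\min_i\operatorname{dist}(u(t),u_i(t))\le m(0)\,e^{-\iota_{n(t)}t+C\Delta(t)}.$$
A neuron that starts within a small fixed distance of some $u_i(0)$ is captured in the first round. For such a neuron the right side may be multiplied by its initial distance. For every other neuron the initial distance is bounded below. Integrating, and using (4) and the decay of the negative masses, we get
$$e(t)\le Ce(0)e^{-\sqrt t}.$$
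By Proposition 3.6 this is at most $\frac12c_1(1+t)^{-2}$ for small $\alpha$. By continuity the bound holds for all time.

**The limit.** We now have $X_t\to X_\infty$ and $e(t)\to0$. The mass of a neuron that is never captured tends to zero. For a captured neuron, the direction and the ratio $m/m_i$ converge. The estimates above also give $\sup_tm(t)\le Cm(0)$ for every neuron. Dominated convergence shows that $\mu_t$ converges in $W_2$.

The limiting predictor is $\frac12\sum_im_i|u_i\cdot x|$ and the limiting penalty is $\lambda\sum_im_i$, both evaluated at $X_\infty$. On $P_0$ the limit satisfies $4(V+\lambda)=Y$, which takes a negative value. Hence it does not minimize $F$. ∎

## 4 Generalization to finite width

The proof controls each neuron separately and never uses a density. It therefore applies to finite networks for all time.

**Theorem 4.1 (Finite-width version of Theorem 3.2).** Take $g$ as in Theorem 3.2 and $\alpha$ sufficiently small, independently of $n$. Draw $n$ neurons $(a_j,w_j)$ independently from the initial distribution, and train the network with the $2n$ neurons $(a_j,\pm w_j)$ by (1). With probability at least $1-3e^{-cn}$, the parameters converge, and the predictor and objective have the same suboptimal limits as in Theorem 3.2.

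*Proof.* The proof of Proposition 3.6 uses only three properties of the balanced initial measure. It is symmetric, its total mass is $\alpha^2$, and three fixed balls about the $v_i'$ each carry positive neurons of total mass at least $c\alpha^2$. The first two hold by construction. The third holds with the stated probability by Hoeffding's inequality. The rest of the proof is unchanged. ∎

## 5 Conclusion

For Gaussian inputs and weight decay, convergence of the infinite-width ReLU flow implies optimality for all admissible targets if and only if $d\le4$. In higher dimension, oscillations of vanishing amplitude can remove neurons from the region of growth forever. The Morse–Sard hypothesis therefore excludes behavior that the flow can actually exhibit.

**Limitation and future work.** The target in Theorem 3.2 is rough and finely tuned, and we do not claim that such failure is typical. The proof uses positive weight decay and small initialization. For $d\ge6$ we do not know what happens for targets in $H^s$ with $\frac12\le s<\frac{d-4}2$.

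## Appendix: Proofs of the propositions

### A.1 Proof of Proposition 3.3

Choose an orthonormal frame at $p$ such that every unit vector in a coordinate 2-plane has a projection of length at least $c_*>0$ onto $\operatorname{span}(e_3,e_4)$. A generic frame works, because a generic 2-plane meets a subspace of codimension two trivially. Fix $\omega\ll c_*$.

Let $(\xi,\xi')$ be Fermi coordinates along the geodesic tangent to the first frame vector. In these coordinates $\nabla\xi\perp\nabla|\xi'|$. We work within distance $O(\ell)$ of $p$, with $\ell$ so small that the metric is Euclidean up to an error $\omega$.

**Step 1: nested tubes.** A *block* is a cube in $\mathbb R^{d-1}$ with a core arc joining the centers of two faces. We use two models up to similarity. One is a segment. The other is a smooth arc, parallel to a coordinate 2-plane, that joins adjacent faces and is straight near its ends. Let $\varrho$ be the distance to the core divided by one tenth of the side. We choose the arc so that $\{\varrho\le1\}$ is an embedded tube.

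Divide a block into $Q^{d-1}$ subcubes, with $Q$ large and odd. Inside $\{\varrho<\frac14\}$, choose a chain of $N\ge cQ^{d-1}$ distinct, consecutively adjacent subcubes joining the two ends of the core. To obtain one, insert into a short chain a two-lane detour that winds through a box of side proportional to $Q$. Shortening the detour changes $N$ by two, and the parity of $N$ is the same for both models. So we can use the same $N$ for both.

Make these subcubes into blocks whose cores join up, and let $\varrho'$ be their normalized distance function. Since $d-1\ge4$, the new arc is isotopic to the old core within $\{\varrho<\frac14\}$, keeping neighborhoods of the ends fixed. Isotopy extension and uniqueness of tubular neighborhoods (Hirsch 1976, Chapters 4 and 8) give a diffeomorphism $\Theta$ of the block such that
$$\Theta=\mathrm{id}\ \text{ near the faces and on }\{\varrho\ge\tfrac14\},\qquad\varrho\circ\Theta=\varrho'/Q\ \text{ on }\{\varrho'\le1\}.$$

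Start with a row of $N_0$ straight blocks along $0\le\xi\le\ell$, and iterate the subdivision. Extend the tube of each level straight along the axis at both ends. Let $\varrho_n$ be the normalized distance function at level $n$.

**Step 2: the valley.** In each model, fix a smooth nondecreasing function $h$ of position along the core, equal to $0$ near the entry and $1$ near the exit. On the tube of block number $j=0,1,\dots$ of level $n$, put $Z_n=N^{-n}(j+h)$. Define
$$Z=Z_0+\sum_{n\ge1}\zeta(\varrho_n)(Z_n-Z_{n-1}),$$
where the cutoff $\zeta$ equals $1$ on $[0,\frac34]$ and $0$ near $1$. The sum is zero on the straight extensions.

For constants $K_1\le K_2$, choose a smooth nondecreasing $R$ with $R=0$ on $[\frac34,\infty)$ and
$$R'=0\text{ on }[0,\tfrac1{4Q}],\quad R'\le K_1\text{ on }[0,\tfrac14],\quad R'\ge K_1\text{ on }[\tfrac1{2Q},\tfrac12],\quad R'\le R'(\tfrac12)=K_2.$$
Let $R_n=N^{-n}R\circ\varrho\circ\Theta$ on each block of level $n$, and $R_n=N^{-n}R(\varrho_n)$ on the extensions. These pieces fit together smoothly. Put $W=Z-Z_0+\sum_nR_n$, so that $|W|\le2+2K_2$.

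The terms of level $n$ consist of $O(N^n)$ copies of fixed functions, with amplitude $N^{-n}$ and scale $Q^{-n}$. Their $C^2$ norm is $O((Q^2/N)^n)$. Their squared $H^r$ norm is $O((Q^{2r-d+1}/N)^n)$, by scaling for integer $r$ and by interpolation otherwise. For $r=s+(d+2)/2$ we have
$$2r-d+1=3+2s<4\le d-1.$$
So $W\in C^2\cap H^{s+(d+2)/2}$ locally, once $Q$ is large.

On $\{\varrho_n\le\frac12\le\varrho_{n+1}\}$, differentiate along the pullback of $\partial_\varrho$ by $\Theta$. Every $R_j$ is nondecreasing in this direction. The derivative of $R_n$ is at least $K_1N^{-n}$, and that of $Z$ is at most $C_QN^{-n}$ in absolute value. Taking $K_1>C_Q$ excludes critical points of $Z+\sum_jR_j$ on these sets.

On $\{\varrho_n\le\frac12\}$, summing the bounds over all levels gives
$$\Big|\nabla\Big(Z+\sum_jR_j\Big)-N^{-n}R'(\varrho_n)\nabla\varrho_n\Big|\le\Big(C_QK_1+\frac{CK_2Q}N\Big)N^{-n}|\nabla\varrho_n|,\tag{6}$$
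where $C$ does not depend on $Q$. We choose $Q$, then $K_1$, then $K_2$, so that the bracket is at most $\omega K_2$.

**Step 3: the global function.** Embed $S^3\times B^{d-4}$ in $\mathcal M$, away from $v_1$ and $v_3$, with coordinates $(z,y)$. Near the north pole we require these to be the chart at $v_2$. Near the south pole we require them to be the Fermi chart, with $y_1=\xi$. Such an embedding comes from a standard one in a ball, by the disc theorem (Hirsch 1976, Chapter 8).

For small $\eta>0$, choose $\psi:S^3\to[-\eta,0]$ whose only critical points are the poles. It equals $\frac12J_2|z|^2$ near the north pole and is at least this throughout the chart. It equals $-\eta+c|z|^2$ near the south pole.

Choose a smooth $\phi(\xi)\ge0$ such that:

- $\phi=4\eta Z_0/N_0$ on $[0,\ell]$, and $\phi\ge3\eta$ outside $(-\ell,\ell)$;
- $\phi'\le0$ on $[-\ell,0]\cup[\ell,2\ell]$;
- $\phi'(-\ell)<0$, $\phi'(2\ell)<0$ and $\phi'(3\ell)>0$.

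With $M\ell^2\ge6\eta$ and a cutoff $\chi$ at the south pole, set
$$Y_0=\psi(z)+\tfrac M2|y|^2+\chi(z)\big(\phi(y_1)-\tfrac M2y_1^2\big).$$
This is positive for $|y|\ge2\ell$. Extend it to $\mathcal M$ with the required quadratic forms near $v_1,v_3$ and with positive values elsewhere.

Suppose $Y_0\le0$ at a critical point. If $\chi<1$ there, differentiating in $y$ forces $y=0$, so the point is $v_2$. If $\chi=1$, the point lies on the axis $\xi'=0$.

Near the axis, $Y_0=-\eta+\phi(\xi)+q(\xi')$ with $q$ a positive definite quadratic form. For $-2\ell\le\xi\le4\ell$, replace it by
$$Y=-\eta+\phi(\xi)+\zeta_0(\varrho_0)\,q(\xi')+\frac{4\eta}{N_0}W .$$
Here $\zeta_0$ is nondecreasing, vanishes exactly on $[0,\frac12]$, and equals $1$ near $1$. Take $N_0\ge8+8K_2$, so that the last term is at most $\eta$ in absolute value. Beyond this range of $\xi$ both functions are positive, and we interpolate back to $Y_0$. Define
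$$P_n=\{\varrho_n\le\tfrac12,\ -\ell\le\xi\le3\ell\},\qquad P^+=P_0\cap\{\xi\ge2\ell\},\qquad\beta_n=\frac{4\eta}{N_0}K_2N^{-n}|\nabla\varrho_n|,$$
using the Euclidean norm in $\beta_n$.

**Step 4: verification.** The $z$-Hessian of $T_0$ at $v_2$ is $-\frac43I$, whereas $Y\ge-\frac12|z|^2$ in that chart. Also $Y\ge-2\eta$ everywhere. So (a) holds for small $\eta$.

On the straight extensions off the axis, and on $\{\frac12<\varrho_0\le1\}$, the function $Y$ is strictly increasing in $|\xi'|$. Together with Steps 2 and 3, this proves (b).

On the lateral boundary of $P_n$, the outward derivative of $Y$ is at least $(1-C\omega)\beta_n$. This follows from (6) on the winding part, and from $\nabla\xi\perp\nabla|\xi'|$ on the extensions. The signs of $\phi'$ handle the end caps. This proves (c).

For (d), parametrize the core of $P_n$ from $\xi=-\ell$ to $\xi=2\ell$ by $\vartheta\in[0,1]$, proportionally to arclength. Let $\Gamma_n(\vartheta)$ have length $\beta_n/10$ and point opposite to the projection of the tangent onto $\operatorname{span}(e_3,e_4)$.

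Consider the normal disc of $P_n$ at $\vartheta(t)$. The forward component of $-\nabla\Psi_t$ across it is at least $(c_*/15-C\omega)\beta_n$. That of $-\nabla Y$ is at least $-C\omega\beta_n$, by (6) and the sign of $\phi'$ on the extensions. Their sum is positive. If the disc moves slowly enough, no trajectory can fall behind it. It starts at the left cap and ends at $\xi=2\ell$, which proves (d). ∎

### A.2 Proof of Proposition 3.4

At angle $\theta$ from $v_i$, the function $T_0$ is a smooth function plus $\frac2\pi(\sin\theta-\theta\cos\theta)=O(\theta^3)$. Cut this term off in a tiny ball. The resulting smooth function $\tilde T_0$ is arbitrarily close to $T_0$ in $C^2$. It has the same 2-jets at the $v_i$ and the same reflection symmetries.

Start from $T=\tilde T_0-Y$. Then $X^\circ$ is a critical point of $L$, and we call its value $L^\circ$. The Hessian there is the Gram matrix of the derivatives of $\sum_im_i|u_i\cdot x|$ plus the Hessians of $Y$. By reflection symmetry the $z$-variables decouple from the others. Their block is (3), and the remaining block is positive definite. Write $X=(x,X')$, where $x$ is the $z$-coordinate of $u_1$. Then $L$ is uniformly convex in $X'$ near $X^\circ$.

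**Prescribing the minimum value.** Given a small function $G(x)$, define $q(x)$ by
$$\min_{X'}\,[L(x,X')+m_1q(x)]=L^\circ+G(x),\tag{7}$$
with the minimum taken locally. The derivative of the left side with respect to $q$ is $m_1\approx1$, so the implicit function theorem applies. Near $v_1$, subtract from $T$ the function $q(z)$ times a cutoff equal to one near the minimizers. The new $L$ has minimum $L^\circ+G(x)$ over $X'$.

First apply this with $G\equiv\kappa$. Since (3) is singular, $q=O(|x|^3)$ when $\kappa=0$. So the correction is small in $C^2$ if we choose a small cutoff radius and then a small $\kappa$. We obtain a smooth family $\bar X(x)$ of local minima. At $\kappa=0$ its tangent at $X^\circ$ is
$$z_1=x,\qquad z_2=-\big(\tfrac{2000}3+O(1/M)\big)x,\qquad z_3=O(|x|/M),$$
with the other variables fixed.

Choose small balls $D_i$ about the $v_i$, before the two $C^2$-small corrections above. For small $x$ and $\kappa$, the Hessian of $U_{\bar X(x)}$ on $D_i$ is close to $\operatorname{diag}(J_iI,MI)$. Hence
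$$|\nabla U_{\bar X(x)}|\ge c\operatorname{dist}(\cdot,u_i)\quad\text{on }D_i.\tag{8}$$
The inward-pointing condition on $\partial D_1$ and $\partial D_3$ follows as well. Outside $P_0\cup D_1\cup D_2\cup D_3$, Proposition 3.3(b) excludes critical points of nonpositive value. These last two properties survive all the $C^1$-small changes made below.

**Stabilizing the second cluster.** Fix a smooth nonincreasing function $\varpi(r)$, equal to $200$ near $0$ and to $\frac1{2000}$ for $r\ge1$, with $(r\varpi)'>0$. Let $b_0$ satisfy $b_0'=r(\varpi-\frac1{2000})$ and vanish for $r\ge1$. Put $b(z,y)=b_0(|z|)\zeta(|y|)$. This function is fixed before $M$ is chosen.

Choose $\rho_n\le\beta_n/10$ with $\rho_{n+1}\le\rho_n/2$ and $\rho_n<\inf_{P_0\setminus P_n}|\nabla Y|$. Put $x_n=x_\infty+\rho_ne_3$ and $r_n=c'\rho_n$, where $c'$ is small. Let $o_n$ be the position of $u_2$ in $\bar X(x_n)$. For each $n\ge n_0$, subtract from $T$ the bump
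$$r_n^2\,b\big((\cdot-o_n)/r_n\big).$$
The function $L$ remains uniformly convex in $X'$. Indeed, $(r\varpi)'>0$ makes its $z_2$-block positive, and $M$ dominates the new terms involving $y_2$.

Apply (7) again with $G\equiv\kappa$. The map $x\mapsto u_2(\bar X(x))$ is bi-Lipschitz. So the new correction is a sum of terms $q_n$ supported in $|x-x_n|\le Cr_n$. To estimate them, rescale $x-x_n$ and $X-\bar X(x)$ by $r_n$. Rescale $q_n$ and the excess loss by $r_n^2$. The rescaled problems are uniformly convex, with uniformly bounded derivatives, also in $\delta$ and $\kappa$. Hence the new minimizers $X(x)$ are Lipschitz and, on these balls,
$$|X(x)-\bar X(x)|\le Cr_n,\qquad|D^jq_n|\le C_jr_n^{2-j}.\tag{9}$$
We cut off $q_n$ in the $y$-directions at distance $Cr_n$ from $u_1(\bar X(x_n))$.

For small $c'$, all these modifications have disjoint supports. Their second derivatives are bounded, and their $H^{s+(d+2)/2}$ norms are $O(r_n^{1/2-s})$. So $T$ has the required regularity.

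Finally, add to $T$ the function $\sum_im_ik(u_i\cdot\,)-T_0$ evaluated at $X_\infty$, times a cutoff supported near $p$ and equal to one on $P_0$. This term is smooth and $O(\delta+|\kappa|)$. The result is $T^{\delta,\kappa}$, and $U_{X_\infty}=Y$ on $P_0$.

**Verification.** We have $k'(p\cdot v_1)=\frac23$ and $k'(p\cdot v_2)=0$. The formula for the tangent of $\bar X$ and (9) then give (a). For this we take the neighborhood of $p$ small, then $M$ large, then $c'$ small.

The assertion about $P_0\setminus P_n$ follows from (a) and the choice of $\rho_n$. Each $X(x)$ is a local minimum and
$$\partial_{u_i}^2L=m_i\big(\operatorname{Hess}U_X(u_i)+m_iI\big),$$
which gives the lower bound $-2I$.

At $A_n$, the modifications of index $j$ lie at distance at least $c\rho_j$ from the $u_i$, and their gradients are $O(c'\rho_j)$. So (8) persists, and the Hessians at the $u_i$ are unchanged. This proves the assertions at $A_n$.

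At $B_n$ the same argument handles the indices $j\ne n$. Since $\nabla b(0)=0$, we have $B_n=\bar X(x_n)+O(r_n^2)$. On bounded sets, the function $r_n^{-2}U_{B_n}(o_n+r_n(z,y))$ is therefore close in $C^2$ to
$$\tfrac12J_2|z|^2+\tfrac12M|y|^2+b(z,y)-b(0).$$
The error is uniformly small when $n_0$ is large and $\delta,\kappa$ are small. For large $M$, the critical points of this model have $y=0$. There its radial derivative is $r(\varpi(r)-1)$, which changes sign once, from positive to negative. Thus the origin has Hessian at least $199I$, and all other critical values are positive. Outside the bump, (8) excludes critical points. This proves (b).

The construction is continuous in $(\delta,\kappa)$, in $C^1$ globally and in $C^2$ near the clusters of $A_n$ and $B_n$. This gives the stated uniformity. ∎

We record one consequence for later use. For $\delta>0$ and $\kappa=0$, the modifications of index $n$ have size $O(c'^2\rho_n^2)$ and lie at distance at least $c(\rho_n+\delta)$ from $\Pi$. Hence the $v_i$ remain the only maximizers of $T^{\delta,0}$, and they remain nondegenerate. Near the arcs of $\Pi$ about the $v_i$, this potential is smooth. On these arcs it equals $\tilde T_0-\frac M2|y|^2$, and its gradient is tangent to $\Pi$.

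### A.3 Proof of Proposition 3.5

**The path.** For each $n$, choose a smooth unit-speed loop in $\operatorname{span}(e_3,e_4)$ that starts and ends at $0$ along the $e_3$-axis. It passes through $-\rho_ne_3$, then through $\rho_ne_3$, and then follows $\Gamma_n(\vartheta)$, with $\vartheta$ a smooth function of arclength. We allow errors much smaller than $\iota_n$, both in following $\Gamma_n$ and in staying inside the disc of radius $\beta_n/10$. Mark very short arcs about $\pm\rho_ne_3$.

Concatenate these loops, repeating each many times, to get a curve $\Gamma(\tau)$. Put
$$x(\tau)=x_\infty+\Gamma(\tau)+\frac{\delta}{1+\tau}e_5,\qquad\varepsilon(\tau)=e^{-\sqrt{\tau+\tau_0}},\qquad\varepsilon(0)=\varepsilon_0 .$$
The curve $x(\tau)$ starts at $0$, is injective, and converges to $x_\infty$. We take $\delta$ small and the repetitions numerous, so that $\delta/(1+\tau)$ is negligible at each stage. In particular, $\partial_\tau X(x(\tau))$ is constant to within one percent on each marked arc.

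Choose a smooth $\theta(\tau)>0$, constant on each marked arc, such that
$$\int|\partial_\tau X(x(\tau))|^2\,\theta^{-1}d\tau$$
equals $1$ over each marked arc. Over the rest of each loop we require it to be at most $\iota_n/10$, using the Lipschitz bound on $X(\cdot)$. We compute this at $\kappa=0$. By the rescaling in A.2, a small $\kappa$ changes the integrals over marked arcs by a factor $1+O(\kappa)$, uniformly in $n$.

Each stage $n$ has finitely many associated constants. These are $1/\iota_n$, the length of its loop and the inverse lengths of the marked arcs, bounds on $\theta^{\pm1}$, and bounds on the first $n$ derivatives of $\Gamma,\theta,\vartheta$. Repeat the loops so often that, during stage $n$, the constants of all stages up to $n+1$ are at most $\log(\tau+\tau_0)$. For the first stage this holds when $\tau_0$ is large.

Below, $\lesssim$ hides factors polynomial in $\tau+\tau_0$. Any positive power of $\varepsilon$ beats such a factor.

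**The tilt.** The tube of radius $(\tau+\tau_0)^{-5}$ about $x(\tau)$ is embedded. For nearby parameters this follows from the curvature bound, and for the others from the last coordinate. Let $(\tau,o)$ be tubular coordinates, with $o\in\mathbb R^2$. The tube meets the support of $q_n$ only if $r_n\ge c\delta/(1+\tau)$. So each derivative of $X(x)$ is $\lesssim1$ on it.

On the inner half of the tube put
$$G=\Lambda(\tau)+\varepsilon(\tau)^{2/3}|o|^2,\qquad\Lambda(\tau)=\int_\tau^\infty\varepsilon\theta .$$
Cut $G$ off in the outer half and on a short extension to $\tau<0$. Each derivative of $G$ is $\lesssim\varepsilon^{2/3}$. Thus $G\ge0$ is smooth, is $O(\varepsilon_0^{0.66})$ in each $C^j$, and is flat along the plane $x_5=-\delta$.

Apply (7) to $T^{\delta,\kappa}$ with $\kappa+G$ in place of $G$, and call the result $T$. The correction obeys the same bounds as $G$.

The solution $q$ of (7) increases with the prescribed value. So the maximum of $T$ near $v_1$ is at most $T^*$ for $\kappa=0$, and at least $T^*$ for $\kappa=-\max G$. Choose $\kappa$ between these values so that it equals $T^*$. The maxima at $v_2,v_3$ are unchanged. This proves (a).

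**Tracking.** Let $\nu$ be the displacement of $X'$ from its new minimizer, and use the coordinates $(\tau,o,\nu)$. Then
$$L=L^\circ+\kappa+\Lambda(\tau)+E,\qquad E=\varepsilon^{2/3}|o|^2+\Xi,$$
where $\Xi\asymp|\nu|^2$ is convex in $\nu$. Its derivatives in $\tau$ and $o$ are $\lesssim|\nu|^2$. Differentiating along $o\partial_o+\nu\partial_\nu$ gives $|\nabla E|^2\gtrsim\varepsilon^{2/3}E$.

Suppose for now that the error in the equation for $X_t$ is at most $\varepsilon^2$. Where $E=\varepsilon^{5/4}$ we have $|\nabla E|\gtrsim\varepsilon^{23/24}$. This dominates the error, as well as $|\nabla\Lambda|\lesssim\varepsilon$ and $|\nabla\varepsilon^{5/4}|$. So $\{E\le\varepsilon^{5/4}\}$ is forward invariant. It contains $X_0$, where $E\lesssim\varepsilon_0^{1.3}$. In this region $X_t$ is within $\varepsilon^{1/4}$ of $X(x(\tau))$, and $|\dot X_t|\lesssim\varepsilon^{5/8}$.

**Timing.** In the same region $\partial_\tau L=-(1+o(1))\varepsilon\theta$. Therefore
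$$|\operatorname{grad}L|\ge(1-o(1))\frac{\varepsilon\theta}{|\partial_\tau|},\qquad-\dot L=(1+o(1))|\operatorname{grad}L|^2=(1+o(1))|\dot X_t|^2.\tag{10}$$
Define an increasing clock $\tilde\tau$ by $\Lambda(\tilde\tau)=\Lambda(\tau)+E$. Then $|\tilde\tau-\tau|\lesssim\varepsilon^{1/4}$. Rounds and pauses are the time intervals in which $\tilde\tau$ traverses loops and marked arcs.

Across one loop, $\varepsilon$ changes by a factor $1+o(1)$. Integrating (10) bounds each pause by $1.2/\varepsilon$ and the rest of a round by $0.2\,\iota_n/\varepsilon$. In the other direction, Cauchy–Schwarz gives
$$(\text{distance traveled})^2\le(1+o(1))(\text{duration})(\text{decrease of }L).$$
This bounds each pause below by $0.8/\varepsilon$.

It follows that $1/\varepsilon(\tau(t))\le C(1+t)$, with $C$ depending on $\varepsilon_0$. A small $c_0$ therefore guarantees the assumed bound on the error. It also follows that $\tau=O(\log^2t)$, so $\iota_{n(t)}\ge t^{-1/4}$ for large $t$.

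Finally, for large $\tau$, each of the last $\sqrt\tau/\log\tau$ rounds has length at least $c\Delta(t)$. Hence $\Delta(t)\le Ct\log\tau/\sqrt\tau=o(\iota_{n(t)}t)$. This proves (b) and (c). ∎

### A.4 Proof of Proposition 3.6

Constants here may depend on $\delta$, but not on $\varepsilon_0$ or $\alpha$. There is $r\le1/M$ such that $\operatorname{Hess}T\preceq-cI$ on the balls of radius $r$ about the $v_i'$, and $T\le T^*-c$ outside them.

**Growth from a small scale.** Put $j(t)=\alpha^2e^{2T^*t}$, and let $t_\alpha$ be the time at which $j$ reaches a small constant. The total mass $\mathfrak m$ satisfies $\dot{\mathfrak m}\le2(T^*+\mathfrak m)\mathfrak m$. So $\mathfrak m\le2j$ and $\|U_t+T\|_{C^2}\le Cj$ until $t_\alpha$. During this time the three balls are forward invariant, and the flow contracts distances inside them.

A positive neuron that stays outside the balls until time $t'\le t$ has mass at most $Cj(t)e^{-ct'}$. If it enters a ball at $t'$, its distance to $u_i(t)$ is at most $Ce^{-c(t-t')}$. Hence $e(t)\le Cj(t)e^{-ct}$, and $\sup_{t\le t_\alpha}e(t)\to0$ as $\alpha\to0$.

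A positive neuron that starts in a ball stays within $re^{-ct}+Cj(t)$ of its center. This bound has a bounded integral on $[0,t_\alpha]$, so the mass of the neuron is at least $cj(t)$. Therefore $c\le m_i(t_\alpha)\le C$.

Let $h(t)=\max_i\operatorname{dist}(u_i(t),\Pi)$. For $T^{\delta,0}$, the field is tangent to $\Pi$ when all three clusters lie on $\Pi$. Comparing with the projected configuration gives
$$\dot h\le(-c+Cj)h+Ce+C\varepsilon_0^{0.66}.$$
So $h(t_\alpha)\le C\varepsilon_0^{0.66}+o(1)$ as $\alpha\to0$.

**The planar flow.** Project $X_{t_\alpha}$ onto $\Pi$, and let $\hat X$ be the three-neuron trajectory for $T^{\delta,0}$ from that point. It remains on $\Pi$ and has bounded mass. Let $\varphi_i$ be its angular offsets from the $v_i$. The term $\frac M2|y|^2$ keeps $|\varphi_i|\le C/M$. With the positive definite matrix $K=(k(v_i\cdot v_j))_{ij}$ and absolute implied constants,
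$$\dot m_i=-2m_i\big[(K(m-\mathbf 1))_i+O(|\varphi|)\big],\qquad\dot\varphi_i=-M\tan\varphi_i\sec^2\varphi_i+O(|m-\mathbf 1|+|\varphi|).$$
For large $M$, it follows that
$$\frac d{dt}\sum_i\big(m_i-1-\log m_i+\varphi_i^2\big)\le-c\big(|m-\mathbf 1|^2+|\varphi|^2\big).$$
Hence $\hat X\to X^\circ$ exponentially, uniformly over these starting points.

**Comparison.** Set $t_1=t_\alpha+C\log(1/\varepsilon_0)$. Since $\dot e\le Ce$, we have $e(t)=o(1)$ on $[t_\alpha,t_1]$ as $\alpha\to0$.

For $T^{\delta,0}$, the Hessian of $L$ at $X^\circ$ is positive semidefinite. In coordinates that are orthonormal at $X^\circ$, (5) therefore shows that $D=|X_t-\hat X_t|$ satisfies
$$\dot D\le C\big(e^{-c(t-t_\alpha)}+D\big)D+C\varepsilon_0^{0.66}+Ce(t).$$
Grönwall's inequality gives
$$|X_{t_1}-X^\circ|\le C\varepsilon_0^{0.66}\log(1/\varepsilon_0)+o(1).$$
This is at most $\varepsilon_0^{0.65}$ when $\varepsilon_0$, and then $\alpha$, is small. ∎
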